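\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{|#1|}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\vv}[1]{\boldsymbol{#1}}
\newcommand{\vb}[1]{\bar{\boldsymbol{#1}}}
\newcommand{\e}{\vv{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Rank Revealing Gaussian Elimination with Preference for Logical Columns
Can Lose Half the Digits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
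  The method of Schork and Gondzio reveals the rank of a matrix $A$ at a
  tolerance $\beta$ by pivoting on $[A\ \ \beta I]$. Their implementation
  updates a tableau and favours logical columns in the interest of stability.
  This pivot rule is shown to be unstable. With
  $\kappa=\max\abs{a_{ij}}/\beta$, its growth factor can be proportional to
  $\kappa$ on matrices of order $\mathcal{O}(\log\kappa)$. In IEEE double
  precision and with the recommended parameters, it assigns rank $65784$ to an
  explicit matrix of exact rank $14255$. A rounding error analysis gives a
  matching bound. Fix the pivot threshold $\rho>1$, let the unit roundoff $u$ be
  small, and admit dimensions up to $d$, where $d$ exceeds a constant times
  $\log(1/u)$. Within a factor $d^{\mathcal{O}(\log d)}$, the rule is then
  reliable up to $\kappa=u^{-1/2}$ and no further. Pivoting on the largest entry
  of the scaled tableau moves this limit to $u^{-1}$.
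\end{abstract}

\section{Introduction}
\label{sec:introduction}

The subject of this paper is the smallest tolerance at which Gaussian
elimination with maximum volume pivoting can be trusted in floating point
arithmetic. For $A\in\RR^{m\times n}$, a tolerance $\beta>0$ and a threshold
$\rho\ge1$, Schork and Gondzio \cite{schork2018} pivot on $\bmat{A&\beta I_m}$
until they have a nonsingular $r\times r$ submatrix $A_{11}$ with
\begin{equation*}
  \norm{A/A_{11}}_C\le\rho\beta, \qquad \norm{A_{11}^{-1}}_C\le\rho/\beta.
\end{equation*}
Here $A/A_{11}$ denotes the Schur complement and $\norm{\cdot}_C$ the largest
modulus of an entry. In exact arithmetic $r$ is a numerical rank of $A$,
whichever admissible pivots are taken. For computation they suggest
\begin{equation}
  \label{eq:tol}
  \beta=\max(m,n)\,\eps_{\text{mach}}\norm{A}_C
\end{equation}
and use $\rho=2$. Their pivot rule shrinks $A_{11}$ whenever it can, with
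numerical stability given as the reason. It worked on all of their 327 test
matrices. They also point out that the method avoids the normal matrix $A^TA$,
on which the earlier algorithm of Pan \cite{pan2000} relies.

Forming $A^TA$ with unit roundoff $u$ can destroy the singular values below
$\sqrt{u}\norm{A}_2$. It will be shown that the pivot rule of
\cite{schork2018}, applied to a tableau that is updated from step to step, has
the same limitation. Let
\begin{equation*}
  \kappa=\norm{A}_C/\beta.
\end{equation*}
For every fixed $\rho\ge1$ we construct matrices of order
$\mathcal{O}(\log\kappa)$ on which the rule passes through a Schur complement
with an entry larger than $\rho\kappa\norm{A}_C/23$. Large growth alone does not
prove that a computation goes wrong. We therefore border these matrices in such
a way that the entire floating point run can be determined. Only one step of
the run commits rounding errors, and the method ends with an exactly singular
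$A_{11}$. In IEEE double precision, with $\rho=2$ and \eqref{eq:tol}, a matrix
of order $66000$ and rank $14255$ is reported to have rank $65784$. The outcome
does not depend on how ties between pivots are broken.

In terms of $\kappa$ the construction is essentially the worst possible. For
fixed $\rho>1$, a precision of $2\log_2\kappa$ bits is proved to be necessary
and sufficient for this rule, up to $\mathcal{O}(\log^2d)$ bits. Here $d$ bounds
the dimensions and is at least a constant times the precision. In the same sense
$\log_2\kappa$ bits are necessary and sufficient if the largest entry of the
scaled tableau is taken as pivot. The loss is thus caused by the order of
preference and not by the maximum volume concept. We know of no earlier growth
bound or rounding error analysis for the method. Related work is discussed in
Section~\ref{sec:comparison}.

All references to \cite{schork2018} are to the report of February 2018. Vectors
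are set in bold, $\e_i$ is a unit vector and $\one$ a vector of ones. For a
matrix, $\norm{\cdot}_\infty$ is the largest absolute row sum and
$\norm{\cdot}_\Sigma$ the sum of the moduli of all entries. A number \emph{has
$b$ bits} if it equals $2^a\nu$ with integers $a$ and $\abs{\nu}<2^b$.

\section{Tableaux and Pivot Rules}
\label{sec:tableaux}

In the system $\vv y=A\vv x$ the components of $\vv x$ are called
\emph{structural} and those of $\vv y$ \emph{logical}. A nonsingular submatrix
$A_{11}$, permuted to the leading position, allows the system to be written as
\begin{equation}
  \label{eq:tableau}
  \bmat{\vv x_1\\ \vv y_2}=T\bmat{\vv y_1\\ \vv x_2},\qquad
  T=\bmat{Z&X\\Y&S}
  =\bmat{A_{11}^{-1}&-A_{11}^{-1}A_{12}\\A_{21}A_{11}^{-1}&A/A_{11}}.
\end{equation}
The rows of the \emph{tableau} $T$ are labelled by the dependent variables and
its columns by the independent ones. The labels determine the block of an entry.
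For example, $Z$ consists of the structural rows and the logical columns. Up to
order and signs, $T$ is the nonbasic part of the array that is stored in
\cite[Section~6]{schork2018}.

A step with pivot $T_{kl}\neq0$ exchanges the labels of row $k$ and column $l$.
For $i\ne k$ and $j\ne l$ it sets
\begin{equation}
  \label{eq:exchange}
  T'_{kl}=\frac1{T_{kl}},\quad T'_{kj}=-\frac{T_{kj}}{T_{kl}},\quad
  T'_{il}=\frac{T_{il}}{T_{kl}},\quad
  T'_{ij}=T_{ij}-\frac{T_{il}T_{kj}}{T_{kl}}.
\end{equation}
A pivot in $S$ enlarges $A_{11}$, a pivot in $Z$ shrinks it, and a pivot in $X$
or $Y$ replaces a column or a row. The \emph{scaled tableau} is the tableau of
$A/\beta$,
\begin{equation*}
  M=\bmat{\beta Z&X\\Y&S/\beta}.
\end{equation*}
The method starts from the empty $A_{11}$, for which $T=A$, and stops when
$\norm{M}_C\le\rho$. It returns $A_{11}$ and its order $r$.

\begin{definition}
  \label{def:rules}
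  The \emph{priority rule} \cite[Section~6]{schork2018} uses the first of the
  following cases that applies.
  \begin{enumerate}
  \item $\norm{Z}_C>\rho/\beta$: pivot on an entry of largest modulus in $Z$.
  \item $\max(\norm{X}_C,\norm{Y}_C)>\rho$: pivot on an entry of largest modulus
    in these two blocks.
  \item $\norm{S}_C>\rho\beta$: pivot on an entry of largest modulus in $S$.
  \end{enumerate}
  The \emph{largest entry rule} pivots at a position where $M$ has largest
  modulus.
\end{definition}

By \emph{$p$-bit arithmetic} we mean binary floating point arithmetic with
$p\ge5$ significant bits, rounding to nearest with ties to even, and unbounded
exponents. Its unit roundoff is $u=2^{-p}$. Each tableau is computed from its
predecessor by \eqref{eq:exchange}. The product and the quotient may be formed
in either order, the reciprocal of the pivot may be used, and so may a fused
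multiply-add. Comparisons are taken to be exact.

\begin{definition}
  \label{def:success}
  A run in $p$-bit arithmetic \emph{succeeds} if it stops, the returned
  submatrix of $A$ is nonsingular or empty, and the exact scaled tableau for
  this submatrix satisfies $\norm{M}_C\le2\rho$.
\end{definition}

After a successful run all bounds of \cite{schork2018} on the singular values
hold with $2\rho$ in place of $\rho$.

\begin{lemma}
  \label{lem:rounding}
  Let $T'+E$ be the computed result of the step \eqref{eq:exchange}.
  \begin{enumerate}
  \item The part of $E$ in block $Z$ satisfies
    $\norm{E_Z}_C\le10u(\norm{Z}_C+\norm{Z'}_C)$. The same holds for $X$, $Y$
    and $S$.
  \item If $\abs{T_{kl}}$ is a power of two and the entries in row $k$ and
    column $l$ have $p/2$ bits, then $T'+E$ is $T'$ rounded entry by entry.
  \end{enumerate}
\end{lemma}
\begin{proof}
  In the pivot row and column the error is at most $3u$ times the new entry. Any
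  other entry stays in its block and involves at most four roundings. Its error
  is at most
  \begin{equation*}
    5u(\abs{T_{ij}}+\abs{T_{il}T_{kj}/T_{kl}})
    \le10u(\abs{T_{ij}}+\abs{T'_{ij}}).
  \end{equation*}
  In (ii) all products and quotients are exact, so only the subtraction is
  rounded.
\end{proof}

\section{A Cascade of Removals}
\label{sec:cascade}

While case (i) applies, the priority rule performs complete pivoting on
$A_{11}^{-1}$ and disregards $X$ and $Y$. As in the example of Peters and
Wilkinson \cite{peters1970}, this can build a triangular factor with an
exponentially large inverse. The difficulty is that case (i) is invoked as soon
as one entry of $Z$ passes the threshold. This section gives a block $G$ in
which only one entry has modulus $1$, and in which each pivot raises exactly one
further entry to that level.

Let
\begin{equation*}
  B=\frac1{64}\bmat{56&57&16\\48&-38&56\\48&-54&-44},\qquad
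  B^{-1}=\frac1{2048}\bmat{1174&411&950\\1200&-808&-592\\-192&1440&-1216},
\end{equation*}
and $\vv h^T=(\frac12,\frac14,\frac12)$, so that $\vv h^TB=(1,-\frac18,0)$. For
an integer $j\ge2$ put $\ell=3j$ and define the weights
\begin{equation*}
  w_0=1,\qquad (w_{3i-2},w_{3i-1},w_{3i})=2^{1-i}\vv h^T\quad(1\le i\le j).
\end{equation*}
Structural variables $\xi_0,\ldots,\xi_\ell$ and logical variables
$\eta_1,\ldots,\eta_\ell$ are related by
\begin{equation}
  \label{eq:G}
  \bmat{\xi_{3i-2}\\ \xi_{3i-1}\\ \xi_{3i}}
  =B\bmat{\eta_{3i-2}\\ \eta_{3i-1}\\ \eta_{3i}}\quad(1\le i\le j),\qquad
  \sum_{\nu=0}^{\ell}w_\nu\xi_\nu=0.
\end{equation}
The $i$-th group of three equations is called \emph{stage} $i$. Write
\eqref{eq:G} as $\vv\xi=G\vv\eta$ with $G\in\RR^{(\ell+1)\times\ell}$.

In \emph{state} $k$ ($0\le k\le\ell$) the independent variables are
$\xi_0,\ldots,\xi_{k-1}$ and $\eta_{k+1},\ldots,\eta_\ell$. In state $*$ they
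are $\xi_1,\ldots,\xi_\ell$. The tableau of state $k$ is denoted by $G^{(k)}$.
Thus $G^{(0)}=G$, the pivot $(\xi_k,\eta_{k+1})$ leads from state $k$ to state
$k+1$, and the pivot $(\xi_\ell,\xi_0)$ leads from state $\ell$ to state $*$.

\begin{lemma}
  \label{lem:cascade}
  The tableaux $G^{(k)}$ exist and have the following properties.
  \begin{enumerate}
  \item For $k<\ell$ the entry $(\xi_k,\eta_{k+1})$ is $\pm1$. All other entries
    in the columns $\vv\eta$ have modulus at most $57/64$.
  \item $\norm{G^{(k)}}_C\le2^j$ for $k\le\ell$, and $\norm{G^{(*)}}_C\le1$.
  \item In state $\ell$ the entry $(\xi_\ell,\xi_0)$ is $-2^j$ and all others
    have smaller modulus. The entry $(\eta_\ell,\xi_\nu)$ is
    $\frac{19}{32}2^jw_\nu$ for $\nu\le\ell-3$.
  \item All entries have $10$ bits. Those of $G$ and those in row $\eta_\ell$
    have $6$ bits.
  \end{enumerate}
\end{lemma}
\begin{proof}
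  Put
  $\chi_i=\vv h^T(\xi_{3i-2},\xi_{3i-1},\xi_{3i})^T
  =\eta_{3i-2}-\frac18\eta_{3i-1}$.
  State $0$ consists of copies of $B$ and the row
  $\xi_0=-\sum_i2^{1-i}(\eta_{3i-2}-\frac18\eta_{3i-1})$. State $*$ consists of
  copies of $B^{-1}$ and the row $\xi_0=-\sum_{\nu\ge1}w_\nu\xi_\nu$.

  Let $k\in\{3i-2,3i-1,3i\}$. The stages before $i$ contribute copies of
  $B^{-1}$ and the stages after $i$ contribute copies of $B$. By the last
  equation of \eqref{eq:G},
  \begin{equation}
    \label{eq:chi}
    \chi_i=-2^{i-1}\sum_{\nu\le3i-3}w_\nu\xi_\nu
    -\sum_{l>i}2^{i-l}\left(\eta_{3l-2}-\tfrac18\eta_{3l-1}\right).
  \end{equation}
  The variables on the right are independent and lie outside stage $i$. Drop the
  offset $3(i-1)$ from the indices within stage $i$. Its rows in the three
  states are then
  \begin{equation*}
    \renewcommand{\arraystretch}{1.3}\setlength{\arraycolsep}{3pt}
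    \begin{array}{c|rrr}
      &\chi_i&\eta_2&\eta_3\\ \hline
      \eta_1&1&\frac18&0\\
      \xi_1&\frac78&1&\frac14\\
      \xi_2&\frac34&-\frac12&\frac78\\
      \xi_3&\frac34&-\frac34&-\frac{11}{16}
    \end{array}\qquad
    \begin{array}{c|rrr}
      &\chi_i&\xi_1&\eta_3\\ \hline
      \eta_1&\frac{57}{64}&\frac18&-\frac1{32}\\
      \eta_2&-\frac78&1&-\frac14\\
      \xi_2&\frac{19}{16}&-\frac12&1\\
      \xi_3&\frac{45}{32}&-\frac34&-\frac12
    \end{array}\qquad
    \begin{array}{c|rrr}
      &\chi_i&\xi_1&\xi_2\\ \hline
      \eta_1&\frac{475}{512}&\frac7{64}&-\frac1{32}\\
      \eta_2&-\frac{37}{64}&\frac78&-\frac14\\
      \eta_3&-\frac{19}{16}&\frac12&1\\
      \xi_3&2&-1&-\frac12
    \end{array}
  \end{equation*}
  and substituting \eqref{eq:chi} gives every entry of $G^{(k)}$. In
  \eqref{eq:chi} the coefficient of $\eta_{3i+1}$ is $-\frac12$, and the other
  logical variables have coefficients of modulus at most $\frac14$. This yields
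  (i). All coefficients in \eqref{eq:chi} are signed powers of two, and the one
  of largest modulus is the coefficient $-2^{i-1}$ of $\xi_0$. This yields
  (ii)--(iv).
\end{proof}

The transposed system $\vv\xi'=G^T\vv\eta'$ is also needed. It has structural
variables $\xi'_1,\ldots,\xi'_\ell$ and logical variables
$\eta'_0,\ldots,\eta'_\ell$. Pair $\eta'_\nu$ with $\xi_\nu$ and $\xi'_\nu$ with
$\eta_\nu$. In state $k'$ of the transposed system a variable is dependent
exactly if its partner is independent in state $k'$ of \eqref{eq:G}. By
\eqref{eq:exchange} the tableau is the transpose of $G^{(k')}$, with the signs
of the blocks $X$ and $Y$ reversed.

\section{Growth and Failure of the Priority Rule}
\label{sec:failure}

The cascade on $G$ makes $X$ large, and the cascade on $G^T$ makes $Y$ large.
This section constructs a matrix on which both are started by the same step and
their effects are multiplied in $S$.

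Let $\rho\ge1$, let $s$ be the least power of two with $s\ge\rho^2+3$, and let
\begin{equation}
  \label{eq:beta}
  \rho<\beta\le\left(1+\tfrac1{4s}\right)\rho.
\end{equation}
Then $s\ge4$, and the thresholds in Definition~\ref{def:rules} satisfy
\begin{equation}
  \label{eq:thresholds}
  \tfrac{57}{64}<1-\tfrac1{4s}<\rho/\beta<1,\qquad 1<\rho\beta<s.
\end{equation}

\begin{theorem}
  \label{thm:failure}
  Assume \eqref{eq:beta}. Let $j$ be an integer with $2^j\ge2s$, let
  $H\ge2^{j+1}$ be a power of two, and let $n_0=(48s+12)j-4$. The following hold
  however ties between pivots are broken.
  \begin{enumerate}
  \item There is a matrix $A_0$ of order $n_0$ with $\norm{A_0}_C=H$ on which
    the priority rule, in exact arithmetic, reaches a Schur complement with the
    entry $\Lambda=361\cdot2^{2j-11}$. For $H=2^{j+1}$,
    \begin{equation*}
      \Lambda>\tfrac1{23}\,\rho\kappa\norm{A_0}_C.
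    \end{equation*}
  \item Let $p\ge20+2\log_2s$ and $g=2^{2j-p-4}$. Let $N\ge3$ be an integer and
    assume
    \begin{equation}
      \label{eq:conditions}
      g\ge s,\qquad N\le2g,\qquad gN^2\le2^p.
    \end{equation}
    There is a matrix $A$ of $p$-bit numbers, of order $n=n_0+N$ and with
    $\norm{A}_C=H$, such that $\rank(A)=n_0+3$, whereas the priority rule in
    $p$-bit arithmetic stops after $n+6j+2$ steps with $r=n-6j$.
  \end{enumerate}
\end{theorem}

The construction uses
\begin{equation*}
  P=\bmat{G&0\\-\frac12\e_\ell\e_\ell^T&I_\ell},\qquad
  Q=\bmat{I_\ell&0\\0&G^T}
\end{equation*}
and a matrix $F$ with $2\ell$ rows. The columns of $F$ are $8s-4$ copies of each
of $\e_1$ and $\e_{\ell+1}$, then $8s$ copies of every other unit vector, and
finally $\e_1+\e_{\ell+1}$ and $\e_1-\e_{\ell+1}$. With
$D=\diag(2s,\ldots,2s,s,s)$, which has order $48sj-6$,
\begin{equation}
  \label{eq:frame}
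  FD^{-1}F^T=4I_{2\ell}.
\end{equation}
Let $\vv v=\e_{\ell-2}-\frac18\e_{\ell-1}\in\RR^{2\ell}$ and $\theta=2^{1-j}g$,
and let $\Delta$ be the $N\times N$ matrix with entries
$\Delta_{\mu\nu}=ug\,(1-(\mu-\nu)^2)$. Define
\begin{equation}
  \label{eq:A}
  \renewcommand{\arraystretch}{1.25}
  A=\left[\begin{array}{ccc|c}
      HI&-\frac12HPF&0&\frac12H\e_1\one^T\\
      0&D&-\frac12HF^TQ&0\\
      0&0&HI&0\\ \hline
      0&-\frac12\theta\one\vv v^TF&\frac12H\one\e_{\ell+1}^T&\Delta
    \end{array}\right],
\end{equation}
where $I$ has order $2\ell+1$. The matrix $A_0$ is the upper left part. It is
triangular and nonsingular. The lemmas below cover it as the case $N=0$, with
all statements about rounding omitted.

The Schur complement $A/A_0$ equals $\Delta$. The columns of $\Delta$ are
quadratic polynomials in $\mu$, and its leading $3\times3$ block is nonsingular.
Hence $\rank(A)=n_0+3$. From \eqref{eq:conditions} it follows that $\Delta$
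consists of $p$-bit numbers, that $\norm{\Delta}_C\le1$, and that
$\theta^2=ug/4\le\frac14$. A number is called \emph{short} if it has
$10+\log_2s$ bits. Short numbers have $p/2$ bits, as required in
Lemma~\ref{lem:rounding}(ii).

The structural variables of the four block columns of \eqref{eq:A} are named
$(\vv a,\vv a')$, $\vv b$, $(\vv c,\vv c')$ and $\vv z$. The components of
$\vv a$ and $\vv c'$ are indexed by $0,\ldots,\ell$, and those of $\vv a'$ and
$\vv c$ by $1,\ldots,\ell$. The logical variables of the block rows have the
same names with a bar.

\begin{lemma}
  \label{lem:loading}
  The first $n_0$ steps pivot on the diagonal of $A_0$. They commit no rounding
  errors.
\end{lemma}
\begin{proof}
  Every entry of $A$ other than the diagonal entries $H$ has modulus at most
  $H/2$. Each entry $H$ is the only nonzero in its row or in its column.
  Pivoting on it therefore only rescales one column or row. This creates entries
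  of modulus at most $\frac12$ in $X$ or $Y$ and the entry $1/H$ in $Z$. So case
  (iii) takes all entries $H$ first.

  Next suppose that some diagonal entries of $D$ have been used as pivots. Let
  $\Theta$ be the sum of $(F\e_\nu)(F\e_\nu)^T/(4D_{\nu\nu})$ over their indices
  $\nu$. In the columns $(\vb c,\vb c')$, the rows $(\vv a,\vv a')$ now contain
  $P\Theta Q$ and each row of $\vb z$ contains
  $\frac12\e_{\ell+1}^T-\theta\vv v^T\Theta Q$. No other entries have received an
  additive update. Thus $X$ and $Y$ are bounded by $\frac12$, and so is $Z$
  outside $P\Theta Q$. The block $S$ consists of the unused part of $D$ and of
  entries bounded by $1$. Unless case (i) applies, the rule continues with the
  entries $2s$ and then with the two entries $s$.

  While only entries $2s$ have been used, $\Theta=\diag(\Theta_1,\Theta_2)$ is
  diagonal. Its entries are multiples of $1/(8s)$ in $[0,1]$, and
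  \begin{equation*}
    P\Theta Q=\bmat{G\Theta_1&0\\
      -\frac12\Theta_{\ell\ell}\e_\ell\e_\ell^T&\Theta_2G^T}.
  \end{equation*}
  The only entry of $G$ with modulus above $\frac{57}{64}$ is the entry $-1$ in
  its first column. The leading entries of $\Theta_1$ and $\Theta_2$ are at most
  $1-\frac1{2s}$. The first pivot $s$ raises them to $1-\frac1{4s}$. It also
  adds $\pm G\e_1\e_1^TG^T/(4s)$ to the upper right block and
  $\pm\e_1\e_1^T/(4s)$ to the lower left block. By \eqref{eq:thresholds}, case
  (i) does not apply before the second pivot $s$ has been taken.

  All pivots are powers of two. All entries outside the unchanged block $\Delta$
  are short, including those after the last step, when $\Theta=I$.
  Lemma~\ref{lem:rounding}(ii) shows that the steps are exact.
\end{proof}

To follow the run further, put $R=\frac12FD^{-1}$ and split $R\vb b$ into two
halves $\vv f$ and $\vv f'$. By \eqref{eq:frame} the system $\vv y=A\vv x$ is
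equivalent to $\vv\xi=G\vv\eta$ and $\vv\xi'=G^T\vv\eta'$ together with
\begin{equation}
  \label{eq:system}
  \begin{aligned}
    \vv a&=\vv\xi+\vb a/H-\tfrac12\e_1\one^T\vv z,&
    \vb c&=\vv\eta-\vv f,& \vv c&=\vb c/H,\\
    \vv a'&=\vv\xi'+\vv f'-\tfrac12\eta_\ell\e_\ell+\vb a'/H,\quad&
    \vb c'&=\vv\eta',& \vv c'&=\vb c'/H,
  \end{aligned}
\end{equation}
\begin{equation}
  \label{eq:border}
  \vv b=D^{-1}\vb b+R^T\bmat{\vb c\\ \vv\xi'},\qquad
  \vb z=\left(\tfrac12\eta'_0-\theta\chi_j\right)\one+\Delta\vv z.
\end{equation}
In \emph{state} $(k,k')$ the components of $\vv a,\vb c$ are dependent or
independent like those of $\vv\xi,\vv\eta$ in state $k$. The components of
$\vv a',\vb c'$ follow those of $\vv\xi',\vv\eta'$ in state $k'$. The rows and
columns of these four vectors form the \emph{core} of the tableau. The variables
$\vv b,\vv c,\vv c',\vb z$ are dependent in every state, and
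$\vb a,\vb a',\vb b,\vv z$ are independent. Lemma~\ref{lem:loading} ends in
state $(0,0)$.

\begin{lemma}
  \label{lem:structure}
  Let $k,k'\in\{0,\ldots,\ell,*\}$. Outside the rows $\vb z$, the exact tableau
  of state $(k,k')$ does not depend on $\theta$ or $\Delta$ and has the
  following properties.
  \begin{enumerate}
  \item The diagonal blocks of the core are the tableaux of $\vv\xi=G\vv\eta$
    and $\vv\xi'=G^T\vv\eta'$. Any other entry of the core that lies in $Z$ is
    zero, except for one entry $-\frac12$ when $k,k'<\ell$.
  \item For a given entry let $\phi=2^j$ if $k'\ne*$ and the row belongs to
    $\vb c'$. Let $\psi=2^j$ if $k\ne*$ and the column belongs to $\vv a$ or
    $\vv z$. Otherwise let the respective factor be $1$. The entry has modulus
    at most $\phi\psi$, and at most $\phi\psi/2$ if it lies outside the core.
  \item All entries are short.
  \end{enumerate}
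\end{lemma}
\begin{proof}
  First set $\vb a$, $\vb a'$ and $\vv z$ to zero and regard $\vv f,\vv f'$ as
  free. Let $K$ be the matrix that expresses the dependent core variables and
  the vector $(\vb c,\vv\xi')$ through the independent core variables and
  $(\vv f,\vv f')$. It is obtained by substituting
  \begin{equation*}
    \xi_\nu=a_\nu,\quad \eta_\nu=\bar c_\nu+f_\nu,\quad
    \xi'_\nu=a'_\nu-f'_\nu+\tfrac12\delta_{\nu\ell}\eta_\ell,\quad
    \eta'_\nu=\bar c'_\nu
  \end{equation*}
  for the independent variables of the two small tableaux and using
  \eqref{eq:system}. No two terms fall on the same entry. Within the unprimed
  part and within the primed part, each entry of $K$ is therefore $0$, $\pm1$
  or, up to sign, an entry of the respective small tableau.

  Unprimed rows vanish in primed columns. Primed rows reach unprimed columns
  only through $\frac12\eta_\ell$, which gives entries
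  $\pm\frac12\alpha\alpha'$. If $k<\ell$, then $\alpha=1$ and the column is
  $\bar c_\ell$ or $f_\ell$. Otherwise $\alpha$ is an entry in row $\eta_\ell$
  of $G^{(k)}$ and the column belongs to $\vv a$. If $k'<\ell$, then $\alpha'=1$
  and the row is $a'_\ell$. Otherwise either $\alpha'=1$ and the row is
  $\xi'_\ell$, or $\alpha'$ is an entry in row $\eta_\ell$ of $G^{(k')}$ and the
  row belongs to $\vb c'$. This proves (i). By Lemma~\ref{lem:cascade} the
  entries of $K$ have $12$ bits and are bounded by $\phi\psi$.

  The columns $\vb b$ and the rows $\vv b$ arise from $K$ by multiplication with
  $R$ and $R^T$ and addition of $D^{-1}$. Each column of $R$ except the last two
  has the single nonzero $1/(4s)$. The last two combine $f_1$ with $f'_1$, and
  $\bar c_1$ with $\xi'_1$, using the factors $\pm1/(2s)$. None of these four
  rows and columns of $K$ contains an entry that couples the two parts. Sums
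  therefore occur only in the block $(\vv b,\vb b)$, on its diagonal and in its
  trailing $2\times2$ submatrix. The entries $(\bar c_\nu,f_\nu)$ and
  $(\xi'_\nu,f'_\nu)$ of $K$ are $0$ or $-1$. So these sums are multiples of
  $1/(16s^2)$ of modulus at most $1/s$, and they are short. Every other new
  entry is an entry of $K$ times a signed power of two of modulus at most
  $1/(2s)$.

  The remaining rows and columns are copies. A column of $\vb a$ or $\vb a'$ is
  $\pm1/H$ times the column of the unbarred variable, or times a unit vector if
  that variable is dependent. In the same way a column of $\vv z$ is
  $\pm\frac12$ times column $a_0$ or a unit vector. A row of $\vv c$ or $\vv c'$
  is $1/H$ times the row of the barred variable or a unit vector. Since $H$ is a
  power of two and $2^j/H\le\frac12$, (ii) and (iii) follow.
\end{proof}

Let $\tilde A$ denote the matrix \eqref{eq:A} with $\theta$ replaced by $0$ and
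$\Delta$ replaced by $gI_N$. Unlike $A$, it is always nonsingular.

\begin{lemma}
  \label{lem:event}
  The next $6j$ steps lead from state $(0,0)$ to state $(\ell,\ell)$, where the
  entry $(\bar c'_0,a_0)$ of $S$ equals $\Lambda$. In $p$-bit arithmetic the
  computed tableau is then the exact tableau of $\tilde A$ in that state.
\end{lemma}
\begin{proof}
  Let $k,k'\le\ell$, not both equal to $\ell$. Entries of $Z$ have
  $\phi=\psi=1$. By Lemmas~\ref{lem:cascade}(i) and \ref{lem:structure}, the
  entries of modulus $1$ in $Z$ are the next pivots of the one or two unfinished
  cascades. All others have modulus at most $\frac{57}{64}$. So case (i) applies
  and leads to state $(k+1,k')$ or $(k,k'+1)$.

  Put $\zeta=\sum_{\nu\le\ell-3}w_\nu\xi_\nu$. In state $(\ell,\ell)$,
  Lemma~\ref{lem:cascade}(iii) shows that $\eta_\ell$ contains the term
  $\frac{19}{32}2^j\zeta$ and that $\eta'_0$ contains the term
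  $\frac{19}{32}2^j\xi'_\ell$. Because $\xi'_\ell$ contains $\frac12\eta_\ell$,
  the coefficient of $\zeta$ in $\eta'_0$ is
  $\frac12(\frac{19}{32})^24^j=\Lambda$.

  It remains to examine the rows $\vb z$, which are given by \eqref{eq:border}.
  For $k\le\ell-3$ we have $\chi_j=\eta_{\ell-2}-\frac18\eta_{\ell-1}$ with both
  variables independent. For $k\ge\ell-2$, \eqref{eq:chi} gives
  $-\theta\chi_j=g\zeta$. Before state $(\ell,\ell)$ is reached, $\eta'_0$
  involves no unprimed variable, except for the independent variable $\eta_\ell$
  when $k'=\ell$. So $\frac12\eta'_0$ and $\theta\chi_j$ occupy different
  columns, and the entries outside the block $(\vb z,\vv z)$ are short. That
  block meets no pivot row or column. It equals $\Delta$ at first and later has
  the entries
  \begin{equation*}
    \tfrac g2+\Delta_{\mu\nu}=ug\left(2^{p-1}+1-(\mu-\nu)^2\right),
  \end{equation*}
  which are positive $p$-bit numbers by \eqref{eq:conditions}. By
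  Lemma~\ref{lem:rounding}(ii) all steps but the last are exact, and the last
  one yields the exact tableau rounded entry by entry.

  In state $(\ell,\ell)$ the coefficient of $\zeta$ in the rows $\vb z$ is
  $\Lambda/2+g$. Only the columns that occur in $\zeta$ can need rounding. In
  the columns $a_\nu$ and $\bar a_\nu$ with $\nu\le\ell-3$, the entries are
  signed powers of two times $\Lambda/4+g/2$. In the columns $\vv z$ they are
  $\Lambda/4+g/2+\Delta_{\mu\nu}$. Now
  \begin{equation*}
    \Lambda/4=361\cdot2^{p-9}g,\qquad 2^{p-1}<361\cdot2^{p-9}<2^p.
  \end{equation*}
  Thus $\Lambda/4$ is a $p$-bit number with even significand, and its successor
  is $\Lambda/4+g$. The midpoint $\Lambda/4+g/2$ is rounded down. Off the
  diagonal $-g/2<\Delta_{\mu\nu}\le0$, and on the diagonal
  $0<\Delta_{\mu\mu}<g/2$. Hence the block $(\vb z,\vv z)$ is rounded to
  $\frac14\Lambda\one\one^T+gI_N$. The rounding has removed $\theta$ and
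  replaced $\Delta$ by $gI_N$.
\end{proof}

\begin{lemma}
  \label{lem:end}
  From the tableau of $\tilde A$ in state $(\ell,\ell)$, the priority rule takes
  two steps of case (ii) and $N$ steps of case (iii) and then stops. These steps
  commit no rounding errors.
\end{lemma}
\begin{proof}
  Let $k,k'\in\{\ell,*\}$. Then $\norm{Z}_C\le\frac12$ by
  Lemma~\ref{lem:structure}, so case (i) does not apply. The last rows are
  $\vb z=\frac12\bar c'_0\one+g\vv z$. Entries of $X$ have $\phi=1$ and entries
  of $Y$ have $\psi=1$. By Lemmas~\ref{lem:cascade}(iii) and
  \ref{lem:structure}, all entries of $X$ and $Y$ have modulus below $2^j$,
  except for $(a_\ell,a_0)$ if $k=\ell$ and $(\bar c'_0,\bar c'_\ell)$ if
  $k'=\ell$. These have modulus $2^j>\rho$. So case (ii) takes them in some
  order and reaches state $(*,*)$. After the first of the two steps $\bar c'_0$
  no longer depends on $\vv z$, and the block $(\vb z,\vv z)$ is $gI_N$. All
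  entries outside this block are short, so both steps are exact.

  In state $(*,*)$ all entries outside $gI_N$ have modulus at most $1$, while
  $g\ge s>\rho\beta$. Besides $g$, each column of $\vv z$ contains only the
  entry $-\frac12$ in row $a_0$, and each row of $\vb z$ contains only the entry
  $\frac12$ in column $\bar c'_0$. A pivot on $g$ therefore creates three
  nonzeros of modulus at most $1/g$ in $Z$ and adds $1/(4g)$ to the entry
  $(a_0,\bar c'_0)$. This entry starts from zero and stays at most
  $N/(4g)\le\frac12$. Hence all $N$ entries $g$ are taken by case (iii), without
  rounding, and then no case applies.
\end{proof}

The run consists of $n$ steps that enlarge $A_{11}$, $6j$ steps that shrink it,
and two that keep its order. For $H=2^{j+1}$ we have
$\Lambda=\frac{361}{8192}H^2>H^2/23$ and $H=\beta\kappa>\rho\kappa$. Together
with Lemmas~\ref{lem:loading}, \ref{lem:event} and \ref{lem:end} this proves
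Theorem~\ref{thm:failure}.

\begin{corollary}
  \label{cor:double}
  In IEEE double precision, with $\rho=2$ and $\beta$ from \eqref{eq:tol}, the
  priority rule returns $r=65784$ for a matrix of order $66000$ and rank
  $14255$.
\end{corollary}
\begin{proof}
  Here $p=53$, $s=8$ and $\eps_{\text{mach}}=2^{-52}$. Take $j=36$, $H=2^{37}$
  and $N=51748$. Then $n_0=14252$ and $g=2^{15}$, so \eqref{eq:conditions}
  holds. The tolerance $\beta=66000/2^{15}\approx2.014$ satisfies
  \eqref{eq:beta}. All numbers in the run are far from overflow and underflow.
  If $\eps_{\text{mach}}$ is read as $2^{-53}$, take $H=2^{38}$.
\end{proof}

The number of steps in this run exceeds $r$ by less than one percent, so the
pivot count gives no warning. The failure also occurs at much larger tolerances.
The choice $j=32$, $H=2^{33}$ and $N=256$ gives $r>\rank(A)$ in double precision
with $\beta>2\cdot10^{-10}\norm{A}_C$.

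\section{Bounds on the Required Precision}
\label{sec:precision}

The previous section has exhibited rounding errors of order $u\kappa^2\beta$.
This section shows that, apart from factors that depend mainly on the dimension,
the priority rule produces no larger ones. It also shows that the largest entry
rule saves a factor $\kappa$. If $\kappa\le\rho$, the method stops at once and
succeeds.

\begin{theorem}
  \label{thm:upper}
  Let $A$ be an $m\times n$ matrix of $p$-bit numbers, $d\ge\max(m,n,2)$ and
  $\kappa>\rho>1$. Put
  \begin{equation*}
    \tau=\lceil d\log_\rho(d\kappa)\rceil,\qquad
    \gamma=(2\sqrt d)^{2+\ln\tau}.
  \end{equation*}
  Every run in $p$-bit arithmetic succeeds in fewer than $\tau$ steps if
  \begin{enumerate}
  \item it uses the priority rule and
    $5000\,d^5\rho^2\tau\gamma\,\kappa^2u\le1$, or
  \item it uses the largest entry rule and
    $240\,d^3\rho\tau\gamma\,\kappa u\le1$.
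  \end{enumerate}
\end{theorem}

The scaling by $\beta$ commutes with \eqref{eq:exchange} and with
Lemma~\ref{lem:rounding}(i), so the analysis can assume $\beta=1$. The computed
tableaux are written as $M_0=A$ and $M_{t+1}=M'_t+E_t$, where $M'_t$ is the
result of the exact step from $M_t$.

For a matrix $U$ let $\mu_k(U)$ be the largest modulus of a minor of order at
most $k$, the empty minor being $1$. If $U'$ results from $U$ by a step with a
pivot of modulus $\pi$, then
\begin{equation}
  \label{eq:minors}
  \pi\,\mu_{k-1}(U')\le\mu_k(U),\qquad
  \mu_k(U+E)\le e^{\norm{E}_\Sigma}\mu_k(U).
\end{equation}
For the first inequality, recall that the moduli of the minors of order $i$ in a
tableau are the volumes of the bases that differ from the current one in $i$
columns, divided by the current volume. The step changes one column and
multiplies the current volume by $\pi$. For the second, change one entry at a
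time. A change by $\delta$ alters each minor of order at most $k$ by at most
$\abs{\delta}\mu_k$. If $U$ has at most $d$ rows and $\norm{U}_C\ge1$, then
Hadamard's inequality gives
\begin{equation}
  \label{eq:hadamard}
  \mu_k(U)\le(\sqrt d\norm{U}_C)^{\min(k,d)}.
\end{equation}

The next lemma adapts Wilkinson's argument for complete pivoting
\cite{wilkinson1961} to perturbed exchange steps.

\begin{lemma}
  \label{lem:wilkinson}
  Let $U_0,\ldots,U_k$ with $k\le\tau$ have at most $d$ rows, and let
  $\pi_t=\norm{U_t}_C\ge1$. Suppose that $U_{t+1}$ is obtained from $U_t$ by a
  step with a pivot of modulus $\pi_t$, restriction to a submatrix, and addition
  of an error. If the errors have total $\norm{\cdot}_\Sigma$-norm at most
  $\ln2$, then $\pi_k\le\gamma\pi_0$.
\end{lemma}
\begin{proof}
  For $0\le t\le k$ and $i=k+1-t$, \eqref{eq:minors} and \eqref{eq:hadamard}
  give
  \begin{equation*}
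    \pi_t\cdots\pi_k\le2\mu_i(U_t)\le(2\sqrt d\,\pi_t)^i.
  \end{equation*}
  Let $q_i=\ln\pi_{k+1-i}$, let $\bar q_i$ be the mean of $q_1,\ldots,q_i$, and
  let $c=\ln(2\sqrt d)$. The inequality states that $\bar q_i\le q_i+c$. For
  $i\ge2$ it follows that
  \begin{equation*}
    (i-1)\bar q_{i-1}=i\bar q_i-q_i\le(i-1)\bar q_i+c.
  \end{equation*}
  Therefore
  $q_1=\bar q_1\le\bar q_{k+1}+c\sum_{i=1}^k1/i\le q_{k+1}+c(2+\ln\tau)$.
\end{proof}

\begin{lemma}
  \label{lem:smallerrors}
  Suppose that $\norm{E_t}_\Sigma\le\eps_0:=1/(8d\rho\tau)$ for every step with
  index $t<\tau$ that is executed. Then the run succeeds in fewer than $\tau$
  steps.
\end{lemma}
\begin{proof}
  If $k$ steps are executed and $1\le k\le\tau$, then by \eqref{eq:minors} and
  \eqref{eq:hadamard}
  \begin{equation*}
    \rho^k<2\mu_k(A)\le2(\sqrt d\,\kappa)^d\le(d\kappa)^d\le\rho^\tau.
  \end{equation*}
  So the run stops at some $M_k$ with $k<\tau$ and $\norm{M_k}_C\le\rho$.

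  Let $V_t\subset\RR^{n+m}$ be the solution space of the system with tableau
  $M_t$. It is also the solution space for $M'_t$. Take $\vv w\in V_t$, keep the
  components that are independent after the step, and recompute the others from
  $M_{t+1}$. The result lies in $V_{t+1}$ and differs from $\vv w$ by at most
  $\eps_0\norm{\vv w}_\infty$ in each component. Hence for every $\vv w\in V_0$
  there is a $\tilde{\vv w}\in V_k$ with
  \begin{equation*}
    \norm{\tilde{\vv w}-\vv w}_\infty
    \le(e^{\tau\eps_0}-1)\norm{\vv w}_\infty
    \le\norm{\vv w}_\infty/(4d\rho).
  \end{equation*}
  Split $\vv w$ into the parts $\vv w_{\rm dep}$ and $\vv w_{\rm ind}$ that are
  dependent and independent at the end of the run. Since
  $\tilde{\vv w}_{\rm dep}=M_k\tilde{\vv w}_{\rm ind}$,
  \begin{equation*}
    \norm{\vv w_{\rm dep}-M_k\vv w_{\rm ind}}_\infty
    \le\frac{1+d\rho}{4d\rho}\norm{\vv w}_\infty
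    \le\tfrac12\norm{\vv w}_\infty.
  \end{equation*}
  Thus $\vv w_{\rm ind}=0$ implies $\vv w=0$, which means that $A_{11}$ is
  nonsingular. If $\vv w_{\rm ind}$ is a unit vector, then $\vv w_{\rm dep}$ is
  a column of the exact tableau, and the inequality gives
  $\norm{\vv w_{\rm dep}}_\infty\le2\rho$.
\end{proof}

\begin{lemma}
  \label{lem:errors}
  Under either assumption of Theorem~\ref{thm:upper}, every executed step with
  index $t<\tau$ satisfies $\norm{E_t}_\Sigma\le\eps_0$.
\end{lemma}
\begin{proof}
  The proof is by induction on $t$. The earlier errors sum to less than $\ln2$,
  so Lemma~\ref{lem:wilkinson} is available.

  For the largest entry rule it gives $\norm{M_t}_C\le\gamma\kappa$, and then
  $\norm{M'_t}_C\le2\gamma\kappa$. Lemma~\ref{lem:rounding}(i) yields
  $\norm{E_t}_\Sigma\le30d^2\gamma\kappa u\le\eps_0$.

  For the priority rule we also prove by induction that $M_t$ is an exact
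  tableau of a matrix $A_t$ with $\norm{A_t}_C\le\kappa+t/\tau\le2\kappa$. By
  \eqref{eq:exchange}, an exact step of case (ii) or (iii) leaves
  $\norm{Z}_C\le2\rho$. After such a step the computed block is therefore
  bounded by $3\rho$. Lemma~\ref{lem:wilkinson} applies to the blocks $Z$ during
  any sequence of steps of case (i) that follows. Hence the block $Z$ of $M_t$
  is bounded by $\lambda=3\rho\gamma$, and that of $M'_t$ by $2\lambda$. Both
  are tableaux of $A_t$, so by \eqref{eq:tableau} both satisfy
  \begin{equation*}
    \norm{X}_C,\norm{Y}_C\le4d\lambda\kappa,\qquad
    \norm{S}_C\le2\kappa+8d^2\lambda\kappa^2\le9d^2\lambda\kappa^2.
  \end{equation*}
  Put $\omega=d^2\lambda\kappa^2u$. By assumption
  $\omega\le1/(1440\,d^3\rho\tau)$. Lemma~\ref{lem:rounding}(i) gives
  \begin{equation*}
    \norm{E_Z}_C\le40\lambda u,\qquad
    \norm{E_X}_C,\norm{E_Y}_C\le80d\lambda\kappa u,\qquad
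    \norm{E_S}_C\le180\omega.
  \end{equation*}
  In particular $\norm{E_t}_\Sigma\le180d^2\omega\le\eps_0$.

  To find $A_{t+1}$, pad the four error blocks with zeros so that they act on
  the full vectors $\vv x$ and $\vv y$. The system with tableau $M_{t+1}$ reads
  \begin{equation*}
    \vv y-E_Y\vv y-E_S\vv x=A_t(\vv x-E_Z\vv y-E_X\vv x).
  \end{equation*}
  The matrix $J=E_Y-A_tE_Z$ satisfies
  $\norm{J}_\infty\le160\omega/\kappa\le\frac12$. So the system is equivalent to
  $\vv y=A_{t+1}\vv x$, where
  \begin{equation*}
    A_{t+1}-A_t=(I-J)^{-1}(JA_t+E_S-A_tE_X).
  \end{equation*}
  It follows that $\norm{A_{t+1}-A_t}_C\le2(320+180+160)\omega\le1/\tau$.
\end{proof}

Lemmas~\ref{lem:smallerrors} and \ref{lem:errors} prove
Theorem~\ref{thm:upper}. In exact arithmetic $A_t=A$, and the bound on $Z$ in
the last proof shows that every Schur complement met by the priority rule
satisfies
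\begin{equation*}
  \norm{A/A_{11}}_C\le(1+3d^2\gamma\rho\kappa)\norm{A}_C.
\end{equation*}
For fixed $\rho>1$ and $d=\mathcal{O}(\log\kappa)$, the growth in
Theorem~\ref{thm:failure}(i) is therefore optimal up to a factor
$\kappa^{o(1)}$.

\begin{corollary}
  \label{cor:threshold}
  Fix $\rho>1$ and let $s$ be as in Section~\ref{sec:failure}. For a pivot rule
  let $\kappa^*(p,d)$ be the infimum of $\kappa$ over the unsuccessful runs in
  $p$-bit arithmetic on matrices with at most $d$ rows and columns. For $p$
  sufficiently large and $d\ge53sp$,
  \begin{equation*}
    \log_2\kappa^*(p,d)=
    \begin{cases}
      p/2+\mathcal{O}(\log^2d)&\text{for the priority rule,}\\
      p+\mathcal{O}(\log^2d)&\text{for the largest entry rule.}
    \end{cases}
  \end{equation*}
\end{corollary}
\begin{proof}
  For $\rho<\kappa\le2^p$ we have $\tau=\mathcal{O}(d^2)$ and
  $\log\gamma=\mathcal{O}(\log^2d)$. The lower bounds follow from
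  Theorem~\ref{thm:upper}.

  For the priority rule apply Theorem~\ref{thm:failure}(ii) with $N=7p$, the
  least $j$ for which $g\ge7p$, and $H=2^{j+1}$. Then $g<28p$. For large $p$ the
  assumptions hold and $j\le p$. Consequently $n\le53sp$,
  $r-\rank(A)=7p-6j-3>0$ and $\kappa<H=8\sqrt{g/u}<43\sqrt{p/u}$.

  For the largest entry rule take $\beta=u/(16\rho)$ and
  \begin{equation*}
    A=\bmat{4&0&2\\0&4&2\\2&-2&u/4}.
  \end{equation*}
  The run pivots on the two entries $4$, computes the Schur complement $0$ and
  stops. The exact Schur complement is $u/4=4\rho\beta$, and $\kappa=64\rho/u$.
\end{proof}

\section{Comparison to Earlier Results}
\label{sec:comparison}

The guarantees in \cite{schork2018} are stated for exact arithmetic. So are the
singular value bounds for local maximum volume pivots of Damle, Glas, Townsend
and Yu \cite{damle2024} and the iteration bounds of Osinsky \cite{osinsky2018}.
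None of them is contradicted here. Theorem~\ref{thm:failure} concerns the
tableaux that are visited on the way to a local maximum. Such a path can be
short, and gain volume at every step, and still pass through entries of order
$\kappa^2$.

It is classical that updating a simplex tableau can be unstable, because the
pivots may be tiny \cite{bartels1969}. That mechanism is absent here. Every
pivot of the priority rule exceeds $1$ in the scaled tableau and is the largest
entry of its block. The phenomenon is closer to the exponential growth under
partial pivoting \cite{wilkinson1961}, where the pivot search also ignores the
part of the matrix that grows.

For complete pivoting the growth factor is at most $d^{\mathcal{O}(\log d)}$
\cite{wilkinson1961}. Edelman and Urschel \cite{edelman2023} relate the growth
in floating point arithmetic to the exact one, and Shah and Urschel
\cite{shah2026} show that the maximum growth factor is indeed quasi-polynomial.
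Case (iii) of the priority rule on its own is complete pivoting. By
Theorem~\ref{thm:failure}(i), placing case (i) ahead of it makes the worst
growth exponential in the order of the matrix, although with a base close to
$1$ in our examples.

The largest entry rule is the \texttt{maxvol} algorithm of Goreinov et al.\
\cite{goreinov2010} applied to $\bmat{A&\beta I_m}$, and it is one of the
choices admitted by the generic algorithm in \cite{schork2018}. Like the
priority rule it costs $\mathcal{O}(mn)$ operations per step. For nonsingular
$A$ and small $\beta$ it reduces to complete pivoting. In view of
\cite{shah2026}, the growth bound $\gamma$ can therefore not be replaced by a
polynomial in $d$. Lemma~\ref{lem:smallerrors} rests on the known fact that a
bounded tableau is a well conditioned description of a subspace, which is
exploited in \cite{mehrmann2012}.

Finally, the limit $\kappa\approx u^{-1/2}$ is the one associated with forming
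the normal matrix \cite[Chapter~20]{higham2002}. Avoiding $A^TA$ retains the
advantages for sparsity that are discussed in \cite{schork2018}. By
Corollary~\ref{cor:threshold}, it halves the number of bits needed in the worst
case under the largest entry rule, but not under the priority rule.

\section{Conclusions}
\label{sec:conclusions}

When the tableau is updated, the preference for logical columns can make rank
revealing Gaussian elimination return a singular submatrix whose order is
several times the rank of $A$. This happens in double precision at the
recommended tolerance. For fixed $\rho>1$, and up to the dimension term in
Corollary~\ref{cor:threshold}, the rule needs $2\log_2\kappa$ bits. Comparing
the candidates of all four blocks on a common scale reduces this to
$\log_2\kappa$.

These are worst case results. The matrices are tuned to the tolerance and do not
conflict with the good behaviour observed in \cite{schork2018}. Their runs are
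determined by proof for the method as described there, and the accompanying
software was not run. The sufficient conditions in Theorem~\ref{thm:upper} are
too pessimistic to certify double precision at practical dimensions.
Implementations that recompute the tableau from $A$ are not covered. It remains
open whether some other fixed order of the three cases attains the precision of
the largest entry rule.

\end{document}
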